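# Linear Multi-terminal Secrecy with Bounded Delay in Non-coherent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice injects $n$ packets per time-slot into a non-coherent network coding channel over $\mathbb F_q$. Each of $m$ trusted receivers obtains $b$ random linear combinations of them and an eavesdropper obtains $e$, where $1\le b\le e<n$. With public discussion, the known subspace scheme generates a group key at rate $O(1/m)$. We ask how far this can be improved by linear protocols that use a fixed number $N$ of slots, for large fields and long packets.

We achieve a rate of order $m^{-\gamma}$, where $\gamma=\frac{1+Nb(e-b)}{Nb(n-b)}$. This exponent is optimal among such protocols when $e=b$ and when $b=N=1$. For $n=3$, $e=b$ and $N=1$, we characterize the feasible key lengths exactly in terms of singular plane curves. By the recent proof of Nagata's conjecture, the best linear rate in that case is $1/\sqrt m$ for every $m\ge9$.

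## I. Introduction

Maurer [1] and Ahlswede and Csiszár [2] showed that public discussion lets two terminals extract a secret key from a broadcast channel, even when the eavesdropper has the better channel. Csiszár and Narayan [3] extended the theory to groups. Jafari Siavoshani and Fragouli [4] posed the problem for networks that perform random linear network coding.

Suppose that Alice injects $n$ packets per slot, each of $m$ receivers obtains $b$ combinations, and Eve obtains $e$, with $1\le b\le e<n$. We measure rates in key symbols per slot and per payload symbol, for large fields and long packets. The upper bound of [4] is then $\min[b,n-e]$, and the scheme of [4] attains it for $m=1$. That scheme builds the key from intersections of the received subspaces. Only a few random subspaces can have a common vector, so its rate is at most $(n-1)/m$.

Later work treated state-dependent wireless channels [5] and linear sources in which Eve's matrix is known [6]. The closest model is Sun's secure groupcast with generic linear keys [7], where interference alignment is used against finitely many eavesdroppers with known matrices. For interference channels, Li and Özgür [8] bounded linear alignment in terms of the number of channel realizations. To our knowledge, the corresponding tradeoff between key rate, group size and delay has not been determined for the channel of [4], where Eve's matrices are unknown.

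We study the best rate $c_N$ of linear protocols that use $N$ slots. This class contains the scheme of [4]. With
$$\gamma=\frac{1+Nb(e-b)}{Nb(n-b)},$$
we prove the following.

- We always have $c_N=\Omega(m^{-\gamma})$. This improves on [4] by a power of $m$ unless $N=b=n-e=1$.
- If $e=b$, or if $b=N=1$, then $c_N=\Theta(m^{-\gamma})$.
- Linear protocols need $N=\Omega(\log m)$ slots to keep a constant rate.
- If $n=3$ and $e=b$, we find $c_1$ for every $m$. The equality $c_1=1/\sqrt m$ for $m\ge10$ uses the recent proof of Nagata's conjecture [9].

The idea is to regard a terminal's transfer matrices as a point in affine space. A protocol forces a low-degree polynomial to vanish to high order at the receivers' points. In the other direction, polynomials that vanish at these points can be turned into protocols.

The upper bounds extend to polynomial protocols whose size and degree do not grow with $q$. They do not bound the unrestricted secret key capacity, which allows arbitrary operations and the unbounded delay used in asymptotic alignment [10]. Outside the two cases above, we do not determine the exponent of $c_N$.

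Section II gives the model and some algebraic tools. Section III proves the upper bounds. Section IV presents the schemes and the cases in which they are optimal.

## II. Notation and Setup

### A. Notation

We write $[i:j]=\{i,\dots,j\}$, and $\langle X\rangle$ for the row span of $X$. For a nonzero polynomial $f$, $\operatorname{mult}_zf$ is the lowest degree in its Taylor expansion at $z$. The *generic rank* of a polynomial matrix is its rank over the field of rational functions.

"With high probability" (w.h.p.) means with probability $1-O(1/q)$, all other parameters being fixed. Constants in estimates such as $\Theta(m^{-\gamma})$ depend on $n,b,e,N$.

### B. Preliminaries

The four lemmas in this subsection are known.

**Lemma 1** ([11]). *If $f\in\mathbb F_q[z_1,\dots,z_k]$ is nonzero and $z$ is uniform in $\mathbb F_q^k$, then $\mathbb E[\operatorname{mult}_zf]\le(\deg f)/q$.*

Let $A(z)$ have generic rank $\rho$, and let $f$ be a nonzero $\rho\times\rho$ minor. Then
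$$0\le\rho-\operatorname{rank}A(z)\le\operatorname{mult}_zf. \tag{1}$$
Indeed, after constant row operations, at least $\rho-\operatorname{rank}A(z)$ rows of the submatrix vanish at $z$. In particular, a matrix of bounded size and degree has its generic rank w.h.p.

**Lemma 2.** *Let $D$ be the least positive integer with $\binom{D+k}{k}>m$, and choose $m$ independent uniform points of $\mathbb F_q^k$. W.h.p., no nonzero polynomial of degree less than $D$ vanishes at all of them, and polynomials of degree at most $D$ take arbitrary values on them.*

*Proof.* Consider the matrix that evaluates monomials at the points. Each square minor is a nonzero polynomial in their coordinates, because different permutations contribute different monomials. Apply Lemma 1. ∎

The next lemma is the Waldschmidt–Skoda inequality. The proof is the Frobenius argument of Hochster and Huneke [12].

**Lemma 3.** *If $f\ne0$ has multiplicity at least $\mu>0$ at every point of $Z\subseteq\mathbb F_q^k$, then a nonzero polynomial of degree at most $k(\deg f)/\mu$ vanishes on $Z$.*

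*Proof.* Let $\tau$ be a power of $q$ and let $a=\lceil k\tau/\mu\rceil$. Write
$$f^a=\sum_{\nu\in[0:\tau-1]^k}z^\nu g_\nu(z_1^\tau,\dots,z_k^\tau).$$
At $w\in Z$ the multiplicity of $f^a$ is at least $k\tau$. So $f^a$ lies in the ideal generated by the polynomials $(z_j-w_j)^\tau=z_j^\tau-w_j$. Modulo this ideal the $z^\nu$ are linearly independent and $f^a\equiv\sum_\nu z^\nu g_\nu(w)$.

Hence every $g_\nu$ vanishes on $Z$. One of them is nonzero, and its degree is at most $a(\deg f)/\tau$. Let $\tau\to\infty$. ∎

**Lemma 4** (generalized Clifford matrices [13], [14]). *For every form $f$ of degree $\delta$ in $k+1$ variables over $\mathbb F_q$, there is an $s\times s$ matrix $A$ of linear forms with $A^\delta=fI$. The size $s$ depends only on $k$ and $\delta$, and is divisible by $\delta$.*

*Proof.* Write $f=g_1+\dots+g_J$ with $J=\binom{\delta+k}{k}$, where each $g_j$ is a product of $\delta$ linear forms, possibly zero. Work over the ring $\mathbb F_q[\omega]/(\Phi_\delta(\omega))$, where $\Phi_\delta$ is the cyclotomic polynomial.

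Let $C_j$ be the $\delta\times\delta$ cyclic shift whose weights are the factors of $g_j$, and let $W=\operatorname{diag}(1,\omega,\dots,\omega^{\delta-1})$. Then $C_j^\delta=g_jI$, $W^\delta=I$ and $WC_j=\omega C_jW$. The matrices
$$E_j=W^{\otimes(j-1)}\otimes C_j\otimes I^{\otimes(J-j)}$$
satisfy $E_j^\delta=g_jI$ and $E_jE_i=\omega E_iE_j$ for $i<j$.

If $YX=\omega XY$, then $(X+Y)^\delta=X^\delta+Y^\delta$, since the intermediate Gaussian binomial coefficients are divisible by $\Phi_\delta$. By induction, $A=\sum_jE_j$ satisfies $A^\delta=fI$. Viewed over $\mathbb F_q$, it has size $\delta^J\deg\Phi_\delta$. ∎

### C. Problem Statement

We use the channel of [4]. In slot $t\in[1:N]$, Alice sends $X[t]=[\,I_n\ \ M[t]\,]$ with payload $M[t]\in\mathbb F_q^{n\times L}$. Receiver $i\in[1:m]$ obtains $F_i[t]X[t]$, and Eve obtains $F_{\mathsf E}[t]X[t]$. The matrices $F_i[t]\in\mathbb F_q^{b\times n}$ and $F_{\mathsf E}[t]\in\mathbb F_q^{e\times n}$ are independent and uniform. Throughout, $1\le b\le e<n$.

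The receivers read their matrices from the packet headers and announce them on a free public channel, which Eve also hears.

**Definition 1.** In a *linear protocol*, Alice draws a uniform vector $\xi$ over $\mathbb F_q$. The payloads, all further public messages, and the key $K\in\mathbb F_q^R$ are linear functions of $\xi$. These functions may depend arbitrarily on the announced matrices.

The protocol *succeeds* for a realization of all transfer matrices if:

- every receiver can compute $K$ from its packets and the public messages;
- $K$ is uniform and independent of the pair consisting of Eve's packets and the public messages.

Any terminal may send the messages, in any number of rounds.

**Definition 2.** A pair $(L,R)$ of positive integers is *feasible with delay $N$* if there are linear protocols, one for each $q$, whose success probability tends to $1$ as $q\to\infty$. We set
$$c_N=\sup\{R/(NL):(L,R)\text{ is feasible with delay }N\}.$$

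Feasible pairs can be added by using disjoint columns, so the supremum is approached as $L\to\infty$.

**Remark:** The scheme of [4, Theorem 3] has rate $\min_i\sum_{\mathcal J\ni i}\theta_{\mathcal J}$. Here $\sum_{\mathcal J}\theta_{\mathcal J}\le n-e$, and $\theta_{\mathcal J}=0$ unless the subspaces of the receivers in $\mathcal J$ have a nonzero intersection. W.h.p. this requires $|\mathcal J|(n-b)\le n-1$. Summing over $i$ bounds the rate by $(n-1)/m$, for every delay.

From now on,
$$k=Nb(n-b),\qquad r=1+Nb(e-b),\qquad\beta=\min[b,n-b],$$
and $D$ is as in Lemma 2. Thus $\gamma=r/k$ and $D=\Theta(m^{1/k})$.

W.h.p., a terminal with $b$ packets has $\langle F[t]\rangle=\langle[\,I_b\ \ T[t]\,]\rangle$ in every slot. We call $z=(T[1],\dots,T[N])\in\mathbb F_q^k$ its *position*. When the position exists, it is uniform. The receivers' positions are denoted $p_1,\dots,p_m$.

We identify a collection of linear forms in $\xi$ with its span, whose dimension times $\log q$ is its entropy. The forms received at position $z$ span a space $\Pi(z)$.

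## III. Upper Bound

Suppose that $(L,R)$ is feasible. By Markov's inequality, for large $q$ we can fix the receivers' matrices so that three things hold: all receivers decode, the key is secret with probability $1-o(1)$ over Eve's matrices, and the receivers' positions have any prescribed w.h.p. property. We do this in each converse proof.

### A. Upper Bound for Arbitrary Delay

**Lemma 5.** *Let $e=b$ and $\Delta=N\beta L$. Suppose that receivers at $p_1,\dots,p_m$ decode, and that the key is secret for at least half of Eve's positions. Then a nonzero polynomial of degree at most $\Delta$ has multiplicity at least $R-2\Delta/q$ at every $p_i$.*

*Proof.* Let $\mathcal P$ be the span of the public messages, and let $\mathcal S$ be the span of $\mathcal P$ and the key. Secrecy gives $\dim\mathcal S/\mathcal P=R$.

Let $\rho_{\mathcal P}(z)$ be the dimension of $\Pi(z)$ modulo $\mathcal P$. It is the rank of a matrix $A'+A''(z)$ with $NbL$ rows, where $A'$ is constant and $A''$ is linear in $z$. The rows of $A''$ are combinations of the $N(n-b)L$ forms in the last $n-b$ rows of the payloads. So $A''$ has generic rank at most $\Delta$. Expanding a minor of $A'+A''$ in minors of its two summands shows that its degree is at most $\Delta$.

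Define $\rho_{\mathcal S}(z)$ in the same way, and let $\bar\rho_{\mathcal P},\bar\rho_{\mathcal S}$ be the generic ranks. We have
$$\rho_{\mathcal P}(z)-\rho_{\mathcal S}(z)=R-\dim\frac{\Pi(z)+\mathcal S}{\Pi(z)+\mathcal P}.$$
This equals $R$ at each $p_i$, and $0$ wherever the key is secret.

By Lemma 1 and (1), the mean of $\bar\rho_{\mathcal P}-\rho_{\mathcal P}(z)$ is at most $\Delta/q$. It is therefore at most $2\Delta/q$ at some position $z^*$ where the key is secret. Hence
$$\bar\rho_{\mathcal S}\ge\rho_{\mathcal S}(z^*)=\rho_{\mathcal P}(z^*)\ge\rho_{\mathcal P}(p_i)-\frac{2\Delta}q=\rho_{\mathcal S}(p_i)+R-\frac{2\Delta}q.$$
By (1), a nonzero minor of order $\bar\rho_{\mathcal S}$ of the matrix for $\mathcal S$ is the required polynomial. ∎

**Theorem 1.** *For all $N$ and $m$, we have $c_N\le\beta k/D$.*

*Proof.* Eve can discard packets, so we may assume $e=b$. Take positions as in Lemma 2. If $R>2\Delta/q$, Lemmas 3 and 5 give $D\le k\Delta/(R-2\Delta/q)$. So in all cases
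$$\frac R{NL}\le\beta\left(\frac kD+\frac2q\right). \tag{2}$$
Let $q\to\infty$. ∎

**Remark:** The right side of (2) does not involve $L$. Thus (2) also applies over a fixed field with arbitrarily long packets, whenever the hypotheses of Lemma 5 and the first conclusion of Lemma 2 hold.

### B. Upper Bound for Single-Packet Receivers

When $b=N=1$, we can account for Eve's additional packets.

**Theorem 2.** *If $b=N=1$ and $d=n-e$, then*
$$c_1\le\binom{D+d-1}{d-1}\Big/\binom{D+n-2}{n-1}=O\big(m^{-e/(n-1)}\big).$$

*Proof.* Let $q$ be a large prime and take positions as in Lemma 2. Receiver $i$ sees $v_iM$, where $v_i=(1,p_i)$. Its decoder is linear, so
$$K=v_iM\Lambda_i+(\text{a linear function of the public messages})$$
for some $\Lambda_i\in\mathbb F_q^{L\times R}$.

Suppose that Eve's kernel is the column span of $Q\in\mathbb F_q^{n\times d}$ and that the key is secret. Every key value $\kappa$ then occurs for some $\xi$ for which Eve's payloads and the public messages vanish. For this $\xi$ we have $M=QY$ with $Y\in\mathbb F_q^{d\times L}$. Thus the linear system
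$$v_iQY\Lambda_i=\kappa,\qquad i\in[1:m], \tag{3}$$
has a solution $Y$.

This holds for a fraction $1-o(1)$ of all $Q$. By Lemma 1 and (1), the coefficient matrix and the augmented matrix of (3) have the same generic rank. Cramer's rule gives a solution $Y(Q)$ in rational functions. Its denominator has degree at most $dL$ and does not depend on $\kappa$. Fix $Q_0$ where the denominator is nonzero, and put $x_i=v_iQ_0\in\mathbb F_q^d$.

Let $h\in\mathbb F_q^n$ be a column vector and let $\epsilon$ be a row of $d$ indeterminates. Expand
$$Y(Q_0+h\epsilon)=\sum_{j\ge0}Y_j(\epsilon),$$
with $Y_j$ homogeneous of degree $j$. Comparing degrees in (3) gives
$$x_iY_0\Lambda_i=\kappa,\qquad x_iY_{j+1}(\epsilon)\Lambda_i=-(v_ih)\,\epsilon Y_j(\epsilon)\Lambda_i.$$
These are polynomial identities, so we may substitute $\epsilon=x_i$ in those with index $i$. Induction on $j$ yields
$$x_iY_{D-1}(x_i)\Lambda_i=(-v_ih)^{D-1}\kappa. \tag{4}$$

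Now let $g$ range over rows of $L$ forms of degree $D$ in $d$ variables, and consider the linear map
$$g\longmapsto\big(g(x_i)\Lambda_i\big)_{i\in[1:m]}.$$
It depends on neither $h$ nor $\kappa$, and its domain has dimension $L\binom{D+d-1}{d-1}$.

By (4), its image contains $(\phi(v_i)\kappa)_i$ whenever $\phi$ is the $(D-1)$th power of a linear form. Since $q$ is a large prime, these powers span all forms of degree $D-1$ in $n$ variables. By Lemma 2, no nonzero form of this degree vanishes at every $v_i$. The image therefore has dimension at least $R\binom{D+n-2}{n-1}$. ∎

### C. Extension to Polynomial Protocols

**Proposition 1.** *In Definition 1, allow polynomials in $\xi$. Suppose that their degrees, the length of $\xi$, and the number of public symbols are bounded independently of $q$. If such protocols succeed with probability tending to $1$, then so do linear protocols with the same $N,L,R$ as $q\to\infty$ through primes.*

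*Proof.* Let $q$ be a large prime. We first show that a polynomial map on $\mathbb F_q^a$ of bounded size and degree, whose Jacobian has generic rank $\rho$, takes $\Theta(q^\rho)$ values.

By the Jacobian criterion, which holds in large characteristic [15], the image lies in a variety of dimension $\rho$ and bounded degree. This gives the upper estimate. For the lower estimate, some Jacobian minor of order $\rho$ is nonzero at half of the points or more. By Bézout's inequality, each fiber contains $O(q^{a-\rho})$ such points.

Suppose that the protocol succeeds. Appending $K$ to a receiver's view, including the public messages, does not change the number of values. Appending it to Eve's view multiplies that number by $q^R$. So the generic Jacobian ranks increase by $0$ and by $R$, respectively.

Replace every polynomial by its differential at a uniform point $\xi_0$. W.h.p. all these Jacobians have their generic ranks at $\xi_0$, and then the resulting linear protocol succeeds. Fix the best $\xi_0$. ∎

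All our converse proofs need only large primes, so they apply to these polynomial protocols as well.

## IV. Asymptotic Achievability Scheme

From here on the payloads are independent and uniform. The first lemma is a form of the multicast step of [4].

**Lemma 6.** *Let $q\ge m$, and let $\mathcal S$ be a space of linear forms in the payloads, determined by the announced matrices. Suppose that $\dim(\mathcal S\cap\Pi(p_i))\ge R$ for all $i$. Then a linear protocol gives all receivers a key of length $R$ that is secret whenever Eve's space meets $\mathcal S$ only in $0$.*

*Proof.* Choose $R$-dimensional spaces $\mathcal K_i\subseteq\mathcal S\cap\Pi(p_i)$. They have a common complement $\mathcal P$ in $\mathcal S$. To build it, repeatedly add a vector outside every $\mathcal P+\mathcal K_i$. This is possible because a vector space over $\mathbb F_q$ is not a union of $q$ proper subspaces.

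Alice announces the values of a basis of $\mathcal P$, and the key is the value of a basis of $\mathcal K_1$. Receiver $i$ now knows $\mathcal P+\mathcal K_i=\mathcal S$. If Eve's space meets $\mathcal S$ only in $0$, its sum with $\mathcal P\oplus\mathcal K_1$ is direct, which gives secrecy. ∎

We construct $\mathcal S$ from $r$ polynomials that vanish at the receivers' positions. The underlying algebra is that of Ulrich modules on complete intersections [14].

**Theorem 3.** *For all $N$ and $m$,*
$$c_N\ge\frac1{Nb\,(D+1)^r}.$$

*Proof.* Put $\delta=D+1$ and take $s$ from Lemma 4. Let $U=(\mathbb F_q^s)^{\otimes r}$ and $L=bs^r$.

*Step 1: combining the slots.* Split $M[t]$ into $b$ blocks $M_j[t]$ of size $n\times s^r$. For row vectors $w_{t,j}\in\mathbb F_q^n$ and $u\in U$, identify $w\otimes u$ with the form $\sum_{t,j}w_{t,j}M_j[t]u$. A terminal with matrices $F[t]$ knows exactly $W_F\otimes U$, where
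$$W_F=\{w:w_{t,j}\in\langle F[t]\rangle\text{ for all }t,j\}.$$

Let $V$ consist of those $w$ for which $w_{t,1},\dots,w_{t,b}$ are the rows of a matrix $[\,v_0I_b\ \ T[t]\,]$, with the same scalar $v_0$ for all $t$. Then $V\cong\mathbb F_q^{k+1}$, with coordinates $(v_0,T[1],\dots,T[N])$. Inside $V\otimes U$ the terminal knows $(V\cap W_F)\otimes U$. For receiver $i$, the space $V\cap W_F$ is spanned by $\hat p_i=(1,p_i)$.

W.h.p., Eve's row spans are $\langle[\,I_e\ \ G[t]\,]\rangle$, with $G$ uniform. Split $T[t]=[\,T'[t]\ \ T''[t]\,]$ into $e-b$ and $n-e$ columns. Her space $V_{\mathsf E}=V\cap W_F$ is given by
$$T''[t]=[\,v_0I_b\ \ T'[t]\,]\,G[t],\qquad t\in[1:N].$$
Denote the $r$ coordinates $(v_0,T')$ by $x_1,\dots,x_r$, and the coordinates $T''$ by $y$. Then $V_{\mathsf E}$ is the graph of a linear map $x\mapsto y$ whose coefficients are linear in $G$.

*Step 2: the space $\mathcal S$.* W.h.p., the coordinate $y_1$ is nonzero at every $\hat p_i$. By Lemma 2, Alice can then find forms $g_a$ of degree $D$ such that
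$$f_a=x_a^\delta+y_1g_a,\qquad a\in[1:r],$$
vanish at all $\hat p_i$. Let $A_a(v)$ be the matrix of Lemma 4 for $f_a$, acting on the $a$th factor of $U$. Define $\mathcal S$ as the kernel of
$$\Psi:V\otimes U\to U^r,\qquad v\otimes u\mapsto\big(A_1(v)u,\dots,A_r(v)u\big).$$

*Step 3: the receivers.* Since $A_a(\hat p_i)^\delta=0$, its kernel on $\mathbb F_q^s$ has dimension at least $s/\delta$. Taking the tensor product of these kernels gives
$$\dim(\mathcal S\cap\Pi(p_i))\ge R,\qquad\text{where }R=(s/\delta)^r.$$

*Step 4: Eve.* The restriction of $\Psi$ to $V_{\mathsf E}\otimes U$ is a square matrix of order $rs^r$, with entries affine in $G$. We show that it is invertible at $G=0$. By Lemma 1 it is then invertible w.h.p.

At $G=0$ we have $y=0$. The matrices $B_a(x)=A_a(x,0)^{\mathsf T}$ commute, because they act on different factors, and $B_a^\delta=x_a^\delta I$. Regard $\mathcal N=U\otimes\mathbb F_q[x]$ as a graded module over the commutative algebra generated by the $x_a$ and the $B_a$.

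The elements $x_1,\dots,x_r$ form a system of parameters and a regular sequence on $\mathcal N$. The elements $B_1,\dots,B_r$ also form a system of parameters, since $\mathcal N/\sum_aB_a\mathcal N$ is killed by every $x_a^\delta$. If one homogeneous system of parameters of a finitely generated graded module is regular, then all are [16, Theorem 2.1.2]. So the Hilbert series of this quotient is
$$(1-\lambda)^r\cdot\frac{\dim U}{(1-\lambda)^r}=\dim U,$$
and the quotient vanishes in degree one.

Equivalently, $(u_a)\mapsto\sum_aB_a(x)u_a$ maps $U^r$ onto the degree-one part of $\mathcal N$. This map is the transpose of our square matrix, which is therefore invertible.

Hence, w.h.p., Eve's space meets $\mathcal S$ only in $0$. By Lemma 6, $(bs^r,(s/\delta)^r)$ is feasible. ∎

**Remark:** The payload length in this construction is at least exponential in $m$. The construction of Section IV-B uses the shortest possible payload.

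### A. Special Case: Matching Exponents

Theorems 1–3 and the estimate $D=\Theta(m^{1/k})$ give the following.

**Corollary 1.** *If $e=b$, then*
$$c_N=\Theta\big(m^{-1/(Nb(n-b))}\big).$$
*If $b=N=1$, then $c_1=\Theta(m^{-e/(n-1)})$ for every $1\le e<n$.*

The bounds are explicit, so we can also let $N$ grow with $m$.

**Corollary 2.** *Fix $n,b,e$ and $c>0$. Then $c_N\ge c$ requires $N=\Omega(\log m)$. If $e=b$, a delay $N=O(\log m)$ suffices for $c_N=\Omega(1/\log^2m)$.*

*Proof.* If $c_N\ge c$, Theorem 1 gives $D\le\beta k/c$. Hence $m<\binom{D+k}k\le2^{k(1+\beta/c)}$. For the second claim, take the least $N$ with $2^k>m$. Then $D\le k$, and Theorem 3 applies with $r=1$. ∎

### B. Special Case: Three Injected Packets

Let $n=3$, $N=1$ and $e=b\in\{1,2\}$. Positions are now points of the plane, and Lemma 5 can be reversed without loss. We use the classical determinantal representation of a plane curve by a line bundle without cohomology [17], taken on the normalization as in [18].

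**Lemma 7.** *Let $f\in\mathbb F_q[x,y]$ be nonzero of degree at most $L$, with $q$ large in terms of $L$. There is a space $\mathcal S$ of forms in the $3\times L$ payload such that*
$$\dim(\mathcal S\cap\Pi(z))=\operatorname{mult}_zf\qquad\text{for all }z\in\mathbb F_q^2.$$

*Proof.* Multiplicities add over factors, and each factor can use its own columns. So assume that $f$ is irreducible of degree $L$. Let $C$ be the smooth projective model of $f=0$.

We first find a divisor $\Gamma$ with $h^0(\Gamma)=h^1(\Gamma)=0$. Over its constant field, $C$ has genus $g\le L^2$. By the Hasse–Weil bound it has more than $2g$ rational points. Start with minus one such point, so that $h^0=0$.

While $h^1(\Gamma)>0$, choose an effective divisor equivalent to a canonical divisor minus $\Gamma$. Its degree is at most $2g-1$, so some rational point lies outside it. Adding this point to $\Gamma$ lowers $h^1$ by one, and by Riemann–Roch keeps $h^0=0$.

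From now on, dimensions and degrees are taken over $\mathbb F_q$. For every effective divisor $Z$, the Riemann–Roch space satisfies
$$\dim\mathcal L(\Gamma+Z)=\deg Z. \tag{5}$$
Let $H$ be the pullback of the line at infinity and let $U=\mathcal L(\Gamma+H)$. Then $\dim U=L$, so we can identify the forms in the payload with $U^3$.

Suppose that $b=2$, so that $\Pi(z)=\{(u_1,u_2,z_1u_1+z_2u_2)\}$. Take
$$\mathcal S=\{(u_1,u_2,u_3)\in U^3:\ u_3=xu_1+yu_2\}.$$
The intersection corresponds to the pairs in $U^2$ with $(x-z_1)u_1+(y-z_2)u_2=0$. Each such pair equals $\big((y-z_2)w,\,-(x-z_1)w\big)$ for a unique rational function $w$ on $C$.

Let $Z$ be the divisor of common zeros of $x-z_1$ and $y-z_2$. Then
$$\min\big(\operatorname{div}(x-z_1),\operatorname{div}(y-z_2)\big)=Z-H,$$
where $\operatorname{div}0=+\infty$. So the pair lies in $U^2$ exactly when $w\in\mathcal L(\Gamma+Z)$. The degree of $Z$ is the local intersection number of the curve with a general line through $z$, which is $\operatorname{mult}_zf$. Now (5) proves the claim.

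For $b=1$ we dualize this construction. The space $\mathcal S$ is the kernel of a map $U^3\to\mathcal L(\Gamma+2H)$, so $\dim\mathcal S\ge L$. It meets the $2L$-dimensional space $\Pi(z)$ trivially when $f(z)\ne0$, so $\dim\mathcal S=L$. The annihilators therefore satisfy
$$\dim(\mathcal S^\perp\cap\Pi(z)^\perp)=\dim(\mathcal S\cap\Pi(z)).$$
Finally, $\Pi(z)^\perp=\{(-z_1\lambda,-z_2\lambda,\lambda):\lambda\in U^*\}$. After a fixed signed permutation of coordinates, this is the space of a one-packet terminal at $z$. ∎

**Theorem 4.** *Let $n=3$, $N=1$ and $e=b\in\{1,2\}$. The pair $(L,R)$ is feasible if and only if every $m$ points of $\mathbb C^2$ admit a nonzero polynomial of degree at most $L$ with multiplicity at least $R$ at each point. Consequently,*
$$c_1=\frac1{\sqrt m}\qquad\text{for all }m\ge9,$$
*and the remaining values are as follows.*

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
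|---|---|---|---|---|---|---|---|---|
| $c_1$ | $1$ | $1$ | $2/3$ | $1/2$ | $1/2$ | $5/12$ | $8/21$ | $17/48$ |

*Proof.* The multiplicity conditions form a homogeneous linear system in the $\binom{L+2}2$ coefficients of the polynomial. Its matrix has entries that are integer polynomials in the coordinates of the points. A nonzero solution exists exactly when all minors of order $\binom{L+2}2$ vanish.

Suppose that a solution exists for all complex points. Then these minors vanish identically over $\mathbb Z$. So for every $q$ there is such a polynomial $f$ for $p_1,\dots,p_m$. Lemmas 6 and 7 give a key of length $R$ that is secret unless $f$ vanishes at Eve's position. By Lemma 1, this happens with probability at most $L/q$.

Otherwise, one of the minors is a nonzero integer polynomial. It remains nonzero modulo large primes $q$, so w.h.p. no solution exists for $p_1,\dots,p_m$. But if $(L,R)$ were feasible, Lemma 5 with $\Delta=L$ and $q>2L$ would provide one. This proves the equivalence.

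A solution exists whenever $(L+1)(L+2)>mR(R+1)$, so $c_1\ge1/\sqrt m$. Nagata's conjecture, proved in [9], states that a plane curve of degree $L$ with multiplicities $\mu_i$ at $m\ge10$ very general complex points satisfies $\sum_i\mu_i<L\sqrt m$. Hence $R/L<1/\sqrt m$ for these $m$.

For $m=1,\dots,9$ general points, the least ratios of degree to common multiplicity are classical [19]. They are $1,1,\frac32,2,2,\frac{12}5,\frac{21}8,\frac{48}{17},3$. ∎

**Remark:** For $m\ge10$ no finite packet length attains $c_1$, and $c_1$ is irrational unless $m$ is a square. The result of [9] is needed only for the exact value. Nagata's theorem for square $m$ [20] already gives $1/\sqrt m\le c_1\le1/\lfloor\sqrt m\rfloor$.

**Example 1.** Here the scheme of [4] has rate at most $2/m$, and Theorem 4 exceeds this for every $m\ge5$. For $m=100$ the two values are $1/50$ and $1/10$.

We write out the first improvement, with $m=5$, $b=e=1$ and $L=2$. W.h.p. the five receivers lie on a smooth conic. After a public change of basis of the rows of $M$, we may take it to be $z_2=z_1^2$. Alice sets $K=M_{11}$ and announces
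$$P_1=M_{21}+M_{12},\qquad P_2=M_{31}+M_{22},\qquad P_3=M_{32}.$$
A terminal at $z$ receives $y_j=M_{1j}+z_1M_{2j}+z_2M_{3j}$ for $j=1,2$, and
$$y_1+z_1y_2-z_1P_1-z_2P_2-z_1z_2P_3=K+(z_1^2-z_2)M_{22}.$$
Every terminal on the conic recovers $K$. Off the conic, the six forms $K,P_1,P_2,P_3,y_1,y_2$ determine $M$, so they are independent and the key is perfectly secret. The rate is $1/2$, compared with at most $2/5$ in [4].
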